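# Rich Component Analysis without Exponential Dependence on Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Several views of the same samples are often driven by independent latent components, each of which reaches only some of the views. Ge and Zou showed how to extract the cumulants of one component without modeling the others. Their algorithm must be told which views may share a component, and its sample bound is exponential in the length $q$ of the longest chain of nested sets of views.

We replace $q$ in the exponent by a logarithm of the number and dimension of the components. The result holds for worst-case transformations, under a weaker condition on the sets of views, and the algorithm finds these sets itself. It uses cumulants whose order is larger by a constant factor. We prove that the logarithm is optimal, and that exponential dependence on $q$ is unavoidable at the original order. Under the original hypotheses we also reduce the exponent for $t$-th order cumulants in the unrestricted $k$-view model from $O(kt)$ to the optimal $O(t)$.

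## 1 Introduction

Shared sources of variation tend to be nested. In a large biological study, one source may affect every assay, another only the assays from one laboratory, and a third only those from one instrument. A natural way to isolate a source is to estimate the more widely shared ones and subtract them. Each subtraction inherits the errors of the earlier ones, so the cost appears to grow exponentially with the depth of the nesting. We determine when this cost is necessary.

We work in the Rich Component Analysis (RCA) model of Ge and Zou [1]. There are $k$ views
$$U_i=\sum_{j=1}^p A^{(i,j)}S_j\in\mathbb R^d,\qquad i\in[k].\tag{1}$$
The components $S_j\in\mathbb R^d$ are independent, and have distinct nonempty sets of views $Q_j\subseteq[k]$. The unknown matrix $A^{(i,j)}$ is invertible for $i\in Q_j$ and zero otherwise. We normalize $A^{(\min Q_j,j)}=I$.

The main result of [1] (Lemma 3.3 and Theorem 3.4) assumes that the set system $\{Q_j\}$ is given and $L$-distinguishable, and that the cumulants of order $L+1$ are non-degenerate. It recovers the transformations and the component cumulants of any order $t\ge L$. Let $\Lambda$ bound the size and condition numbers of the model. The sample bound for accuracy $\eta$ in [1, Appendix B.2] is then $\Lambda^{O(q(L+t))}/\eta^2$, where $q$ is the length of the longest chain in $\{Q_j\}$. Even for $L=2$, the value of $q$ can be as large as $k$.

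We use a weaker condition on the set system, called $L$-peelability. It comes with a depth $h$, and $h\le q$ whenever [1] applies. The table gives the exponent $e$ in the sample bound $\Lambda^{O(e)}/\eta^2$.

| | Set system | Non-degenerate order | Exponent |
|---|---|---|---|
| Ge and Zou | given, $L$-distinguishable | $L+1$ | $q(L+t)$ |
| **Theorem 3.4**, $t\ge2L$ | **unknown**, $L$-peelable | any $s\ge4L$ | $s+t+L\min\{h,\log(2pd^L)\}$ |
| Theorem 3.5 | given, $L$-peelable | $L+1$ | $t+Lh$ |
| Ge and Zou | all subsets of $[k]$ | $k+1$ | $kt$ |
| Theorem 3.5 | all subsets of $[k]$ | $k+1$ | $t$ |

For fixed $L,s,t$, Theorem 3.4 turns an exponential bound into a quasi-polynomial one, and Theorem 4.1 matches its exponent. Theorem 3.4 assumes non-degeneracy at a higher order than [1] does, and Theorem 4.2 shows that some such change is necessary. Theorem 3.5 needs no such change and contains the theorem of [1].

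**Outline.** Section 2 fixes notation. Section 3 gives the algorithms and their guarantees, and discusses related work. Section 4 gives the lower bounds. The proofs are in the appendices.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_i$ for the $i$-th largest singular value. The cumulant $\kappa_r(X)$ of a random vector $X\in\mathbb R^d$ is a symmetric tensor of order $r$. Its unfolding $\mathrm{unfold}(\kappa_r(X))$ is the $d^{r-1}\times d$ matrix whose columns correspond to the last index.

Stack the views into $U\in\mathbb R^{kd}$, and the transformations of $S_j$ into $A_j\in\mathbb R^{kd\times d}$. The normalization gives $\sigma_d(A_j)\ge1$. Cumulants are multilinear and add over independent vectors, so
$$\kappa_r(U)=\sum_jA_j^{\otimes r}\kappa_r(S_j).$$
This tensor splits into blocks indexed by words $w\in[k]^r$. Block $w$ equals $\sum_jA_j^w\kappa_r(S_j)$, where
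$$A_j^w=A^{(w_1,j)}\otimes\cdots\otimes A^{(w_r,j)}.$$
The matrix $A_j^w$ is invertible if every letter of $w$ lies in $Q_j$, and is zero otherwise.

Throughout, $s$ is the order used to find the transformations and $t$ is the order to be extracted.

**Definition 2.1.** The model is *$\Lambda$-regular* if $\Lambda\ge\max\{2,k,d,p,s,t\}$ and, for all $j$ and all $i\in Q_j$,
$$\|A_j\|\le\Lambda,\qquad \|(A^{(i,j)})^{-1}\|\le\Lambda,\qquad \sigma_d(\mathrm{unfold}(\kappa_s(S_j)))\ge\Lambda^{-s},$$
and $\mathbb E\|S_j\|^{2r}\le\Lambda^{2r}$ for $r=\max\{s,t\}$.

These are the quantities in the sample bound of [1], except that a moment bound replaces bounded support and $\Lambda$ also absorbs $k,d,t$.

**Fact.** Let $r\le\max\{s,t\}$ and $0<\epsilon\le1$. In a $\Lambda$-regular model, $\|\kappa_r(S_j)\|_F\le\Lambda^{O(r)}$. Moreover, $\Lambda^{O(r)}/\epsilon^2$ samples estimate $\kappa_r(U)$ to Frobenius error $\epsilon$ with probability $0.95$.

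Indeed, with $n$ samples the empirical moment of order $u\le r$ has mean squared error at most $\mathbb E\|U\|^{2u}/n\le\Lambda^{6u}/n$. A cumulant is a sum of at most $r^r$ products of moments of total order $r$, with coefficients of size at most $r!$. Both claims follow, the second by Markov's inequality.

Running times treat least squares and eigendecomposition as polynomial-time operations.

## 3 Rich Component Analysis for deep set systems

In [1], a system is *$L$-distinguishable* if each $Q_j$ has a subset $T$ of size at most $L$ such that every $Q_l$ containing $T$ also contains $Q_j$. We need less.

**Definition 3.1.** Let $j\in J\subseteq[p]$. A nonempty set $T\subseteq Q_j$ is *private* to $j$ in $J$ if $T\not\subseteq Q_l$ for every other $l\in J$. Start with $J=[p]$, and in each round remove all members that have a private set of size at most $L$. The system is *$L$-peelable with depth $h$* if $J$ becomes empty after $h$ rounds.

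In an $L$-distinguishable system, every round removes all maximal remaining sets. Such a system is therefore $L$-peelable with $h\le q$.

The converse fails. Consider the set $[n]$ together with the sets $([n]\setminus\{i\})\cup\{n+i\}$ for $i\in[n]$. This system is $1$-peelable, but it is $L$-distinguishable only for $L\ge n$. Here [1] uses cumulants of order $n+1$, while our algorithms use constant order.

### 3.1 Known transformations

Private sets give a block triangular linear system $B$ for the cumulants of order $L$. The inverse of $B$ can be exponentially large. At order $2L$, however, we observe $BXB^\top$, where $X$ is *block diagonal* and holds the unknown cumulants. This problem is much better conditioned.

**Lemma 3.1.** Let $B$ be an $N\times N$ block triangular matrix with $\|B\|\le\beta$. Suppose its diagonal blocks are square and have all singular values at least $1$. Then every block diagonal $X$ with the same block sizes satisfies
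$$\|X\|\le(2\beta^2)^{(3+\log_2N)/2}\,\|BXB^\top\|.$$

Intuitively, $B$ may shrink a single vector greatly, but it cannot shrink the volume spanned by vectors that each lie in one block. The top $n$ singular directions of $X$ can therefore be cancelled only if the next $n$ are comparably large. The number $n$ can double only $\log_2N$ times.

Let $F$ be the set of indices removed in some initial rounds of peeling. For each $j\in F$, choose a set $T_j$ of size at most $L$ that was private when $j$ was removed. Let $\Pi_F$ be the coordinate projection, on tensors of order $r$, that keeps block $w$ exactly when the letters of $w$ include some $T_j$ with $j\in F$. Privacy gives
$$\Pi_FA_l^{\otimes r}=0\qquad\text{for }l\notin F.\tag{2}$$
Put $h_*=\min\{h,\log_2(2pd^L)\}$.

**Theorem 3.2.** Consider a $\Lambda$-regular, $L$-peelable model, and let $r\ge L$. For all tensors $X_j\in(\mathbb R^d)^{\otimes r}$,
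$$\Big(\sum_{j\in F}\|X_j\|_F^2\Big)^{1/2}\le\Gamma\,\Big\|\Pi_F\sum_{j\in F}A_j^{\otimes r}X_j\Big\|_F$$
with $\Gamma=\Lambda^{O(Lh)}$. If $r\ge2L$, this holds with $\Gamma=\Lambda^{O(Lh_*)}$.

### 3.2 General model

Now suppose that the transformations and the set system are both unknown. To keep errors from accumulating, each round passes only discrete information to the next, namely the sets found so far. Their components are removed by a fresh regression on the original data.

Assume $s\ge2L+1$ and $t\ge L$. Set
$$m=h_*\ \text{ if } s\ge4L\text{ and }t\ge2L,\qquad m=h\ \text{ otherwise.}$$

**Testing a candidate set.** Let $a=\lceil s/2\rceil$ and $b=\lfloor s/2\rfloor$. Flatten $\kappa_s(U)$ into a $(kd)^b\times(kd)^a$ matrix $K$, and let $\hat K$ be an estimate with $\|\hat K-K\|_F\le\epsilon$.

For $T\subseteq[k]$ with $1\le|T|\le L$, fix a word $w$ of length $a-1$ whose set of letters is $T$. Let $E_w$ be the $(kd)^{a-1}\times d^{a-1}$ coordinate inclusion of block $w$. For $y\in\mathbb R^{kd}$ define
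$$G_T(y)=\min_{H=\Pi_FH}\ \|\hat K(E_w\otimes y-H)\|_F^2+\epsilon^2\|H\|_F^2,\tag{3}$$
where $H$ is a $(kd)^a\times d^{a-1}$ matrix. This is a positive semidefinite quadratic form in $y$, and its matrix can be computed by least squares. It detects exactly the remaining components that cover $T$.

**Lemma 3.3.** Consider a $\Lambda$-regular, $L$-peelable model. Let
$$I_T=\{l\notin F:T\subseteq Q_l\},\qquad \nu(y)^2=\sum_{l\in I_T}\|A_l^\top y\|^2.$$
There is $\Theta=\Lambda^{O(s+Lm)}\ge1$ such that every unit vector $y$ satisfies
$$\sqrt{G_T(y)}\le\Theta(\nu(y)+\epsilon),\qquad \nu(y)\le\Theta\big(\sqrt{G_T(y)}+\epsilon\big).$$

**Algorithm 1 (FindComponents).** The input is $L$, $\epsilon$, and estimates $\hat\kappa_s,\hat\kappa_t$ of the cumulants of $U$. Start with $F=\emptyset$.

1. Compute $G_T$ for every $T$ with $1\le|T|\le L$. Accept $T$ if exactly $d$ eigenvalues of $G_T$ exceed $\epsilon$.
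2. For each accepted $T$, let the columns of $P$ be the top $d$ orthonormal eigenvectors, and let $P_1,\dots,P_k$ be the $d\times d$ blocks of $P$. Put $Q=\{i:\|P_i\|>\sqrt\epsilon\}$. Estimate the transformations by $P_iP_{\min Q}^{-1}$ for $i\in Q$, and by zero otherwise.
3. Add to $F$ one component for each distinct $Q$, storing one accepted $T$ and its estimates. If anything was added, return to step 1.
4. Output the sets, the estimates $\hat A_j$, and the tensors $X_j$ that minimize $\|\hat\kappa_t-\sum_j\hat A_j^{\otimes t}X_j\|_F$.

**Theorem 3.4 (main theorem).** Suppose model (1) is $\Lambda$-regular and its unknown set system is $L$-peelable with depth $h$. Let $s\ge2L+1$, $t\ge L$ and $\Xi=\Lambda^{C(s+t+Lm)}$, where $C$ is a sufficiently large absolute constant.

If both input tensors have Frobenius error at most $\epsilon\le1/\Xi$, then Algorithm 1 finds $p$ and $\{Q_j\}$ exactly. It finds every $A^{(i,j)}$ and every $\kappa_t(S_j)$ with error at most $\Xi\epsilon$, in time $(kd)^{O(s+t)}$.

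In particular, let $s\ge4L$ and $t\ge2L$. Then accuracy $\eta\le1$ is reached with probability $0.9$ from
$$\Lambda^{O\left(s+t+L\min\{h,\ \log(2pd^L)\}\right)}/\eta^2$$
samples.

Exact cumulants are covered by taking $\epsilon=0$.

### 3.3 Cumulants of order $L+1$

At the order used in [1], we keep their subtraction scheme and change how its errors are controlled. As in [1], some listed components may be absent. An absent component has $S_j=0$ and is exempt from the condition on $\kappa_s(S_j)$.

**Theorem 3.5.** Suppose the model is $\Lambda$-regular with $s=L+1$ and $t\ge L$. Suppose $\Lambda$ and the set system are given, and the system is $L$-peelable with depth $h$. In time $(kd)^{O(t)}$ one can detect the absent components, and estimate the transformations and $t$-th order cumulants of all the others. Exact inputs give exact outputs. Accuracy $\eta\le1$ is reached with probability $0.9$ from

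1. $\Lambda^{O(t+Lh)}/\eta^2$ samples in general;
2. $\Lambda^{O(t)}/\eta^2$ samples if every $|Q_j|\le L$.

Part 2 with $L=k$ covers the system of all $2^k-1$ subsets. The idea is to charge each subtraction only for the tensor indices that must be moved from one view to another. These charges telescope along a chain.

### 3.4 Related models

The closest work is [1], from which we take the model and the use of cross-cumulants on small sets of views. We know of no later improvement of its guarantee for general set systems. Multi-view ICA [2], contrastive ICA [3] and overcomplete ICA [4] have scalar independent sources, whereas the coordinates of an RCA component may depend on each other arbitrarily.

Symmetric block term decomposition [5] and robust vector space decomposition [6] handle multidimensional summands under genericity or conditioning assumptions. Smoothed analysis gives conditioning bounds for randomly perturbed tensor factors [7]. Theorem 3.2 obtains conditioning from the zero pattern and the bounds on individual blocks.

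Ranks of cumulant matrices have been used to count latent confounders [8], and our acceptance test is in that spirit. Definition 3.1 is a version of recursive teaching [9] with positive examples only.

Lemma 3.1 has its origin in numerical analysis. For blocks of size one it is essentially Foster's bound on pivot growth under rook pivoting [10], which builds on Wilkinson's determinant argument [11]. Shah and Urschel [12] showed that quasi-polynomial growth does occur there. We need the block version, and prove it directly.

## 4 Limits on extracting cumulants

The following bounds apply to every estimator that succeeds with probability $2/3$ on all $\Lambda$-regular models with the stated set system. They hold for all sufficiently large $\Lambda$ with the other parameters fixed, so they concern the exponent of $\Lambda$. All hard instances have bounded components and $L$-distinguishable set systems.

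**Theorem 4.1.** Fix $t\ge L\ge2$, $s\ge3$ and $D\ge0$. There are two set systems with $q=D+2$:

- (a) one with $d=1$ and $p=O(L(t+1)^{2D})$;
- (b) one with $d\le3^D$ and $p=O(L(D+1))$.

For each, estimating $\kappa_t(S_1)$ with error at most $1$ requires $\Lambda^{(t+LD)/7}$ samples, even if the transformations are known.

Fix $L\ge2$, $s\ge4L$ and $t\ge2L$, and consider $L$-distinguishable systems whose parameters are bounded by $p,d,q$, where $q\le p$. Theorems 3.4 and 4.1 show that the optimal exponent is
$$\Theta(\min\{q,\log(pd)\}).$$
For the lower bound, use (a) when $p\ge d$ and (b) otherwise. The case $D=0$ uses only sets of size at most two, so it shows that the exponent in Theorem 3.5(2) is also optimal.

**Theorem 4.2.** Fix $L,D\ge2$ and let $s=L+1$. There is a set system with $d=1$, $p=O(2^LD)$ and $q=D+L$ for which estimating the transformations with error at most $\Lambda^{-3}$ requires $\Omega(\Lambda^D)$ samples.

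Thus, for fixed $L\ge2$, the hypotheses of [1] force an exponent linear in $q$. We do not know the smallest order between $L+2$ and $4L$ at which the exponent becomes logarithmic. When $L$ grows, a gap also remains between Theorems 3.4 and 4.1.

## A Details for Section 3

### A.1 Known transformations

**Proof of Lemma 3.1.** Assume $X\ne0$. Since $B$ is invertible, $e=\|BXB^\top\|$ is positive. Decompose $X$ block by block as $X=\sum_i\sigma_iu_iv_i^\top$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$ and each singular vector supported in one block. Put $\sigma_i=0$ for $i>N$. For a matrix $M$ with $n$ columns, write $\mathrm{vol}(M)=\det(M^\top M)^{1/2}$.

Let $P=[u_1,\dots,u_n]$. We claim that $\mathrm{vol}(BP)\ge1$. After reordering columns, $P=\mathrm{diag}(P_j)$. Let $Z_j$ be an orthonormal basis of the range of $B_{jj}P_j$, and let $Z=\mathrm{diag}(Z_j)$. Then $Z^\top BP$ is square and block triangular, and its diagonal blocks have singular values at least $1$. Hence
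$$\mathrm{vol}(BP)\ge|\det(Z^\top BP)|\ge1.$$
The same holds for $P'=[v_1,\dots,v_n]$.

Let $X_n=\sum_{i\le n}\sigma_iu_iv_i^\top$. The product of the $n$ largest singular values of $BX_nB^\top$ is $\mathrm{vol}(BP)\,\mathrm{vol}(BP')\prod_{i\le n}\sigma_i$. On the other hand, $BX_nB^\top=BXB^\top-B(X-X_n)B^\top$, so Weyl's inequality gives $\sigma_i(BX_nB^\top)\le e+\beta^2\sigma_{n+i}$. With $\tau_i=\max\{\sigma_i,e\}$ and $c=2\beta^2$, we obtain
$$\prod_{i\le n}\sigma_i\le c^n\prod_{i\le n}\tau_{n+i}.\tag{4}$$

Let $n_0$ be the number of $\sigma_i$ that are at least $e$. If $n_0=0$ we are done. Otherwise let $g_n$ be the geometric mean of $\tau_1,\dots,\tau_n$, which is nonincreasing in $n$. For $n\le n_0$, inequality (4) reads $g_n\le\sqrt c\,g_{2n}$. For $n=n_0$ it also gives $g_{n_0}\le ce$. With $\ell=\lceil\log_2n_0\rceil\le1+\log_2N$,
$$\|X\|=g_1\le c^{\ell/2}g_{2^\ell}\le c^{\ell/2}g_{n_0}\le c^{1+\ell/2}e.\qquad\blacksquare$$

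**Proof of Theorem 3.2.** *Raising the order.* The inequality at order $r$ implies the one at order $r+1$, with the same $\Gamma$. To see this, put $X_j'=(I^{\otimes r}\otimes A_j)X_j$, so that $\|X_j'\|_F\ge\|X_j\|_F$. Apply the order-$r$ inequality for each value of the last index, and sum the squares. Every block used is kept by $\Pi_F$ at order $r+1$. It therefore suffices to treat $r=L$ and $r=2L$.

*Order $L$.* Let $w_j$ be a word of length $L$ whose set of letters is $T_j$. These words are distinct. Define $B_{jl}=A_l^{w_j}$ for $j,l\in F$. This block vanishes unless $l=j$ or $l$ was removed in an earlier round than $j$.

Thus $B$ is block triangular, and $\|B_{jj}^{-1}\|\le\Lambda^L$. Both $B$ and its off-diagonal part have norm at most $p\Lambda^L\le\Lambda^{L+1}$. Write $B=B_0(I+N)$, where $B_0$ is the block diagonal part. Then $N^h=0$ and $\|N\|\le\Lambda^{2L+1}$, so $\|B^{-1}\|\le\Lambda^{O(Lh)}$. The vector $B(X_j)_{j\in F}$ lists distinct blocks of $\Pi_F\sum_jA_j^{\otimes L}X_j$, which proves the claim.

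*Order $2L$.* View $X_j$ as a $d^L\times d^L$ matrix, and put $X=\mathrm{diag}(X_j)$. Block $(j,j')$ of $BXB^\top$ is block $w_jw_{j'}$ of $\Pi_F\sum_lA_l^{\otimes2L}X_l$. Apply Lemma 3.1 to $\Lambda^LB$, which has size at most $pd^L$ and norm at most $\Lambda^{2L+1}$. Since $\|X\|_F\le\sqrt{pd^L}\|X\|$, we get $\Gamma=\Lambda^{O(L\log(2pd^L))}$. The bound from order $L$ also applies, and we take the smaller one. $\blacksquare$

### A.2 General model

**Proof of Lemma 3.3.** Theorem 3.2 holds at both orders $a$ and $b$ with $\Gamma=\Lambda^{O(Lm)}$. Let $C_l$ be the $d^b\times d^a$ flattening of $\kappa_s(S_l)$. For $H=\Pi_FH$ put $W=E_w\otimes y-H$. Then
$$KW=\sum_lA_l^{\otimes b}X_l,\qquad X_l=C_l(A_l^{\otimes a})^\top W.$$
For $l\notin F$, equation (2) removes $H$ and leaves
$$X_l=C_l\,(I\otimes A_l^\top y)\,(A_l^w)^\top.$$
This is zero unless $l\in I_T$. The matrix $C_l(I\otimes z)$ has the same entries as the vector $\mathrm{unfold}(\kappa_s(S_l))z$. Hence
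$$\Lambda^{-2s}\|A_l^\top y\|\le\|X_l\|_F\le\Lambda^{O(s)}\|A_l^\top y\|\qquad(l\in I_T).\tag{5}$$
Also $\|E_w\otimes y\|=1$, so
$$\|(\hat K-K)W\|_F\le\epsilon+\epsilon\|H\|_F.\tag{6}$$

*First inequality.* By Theorem 3.2, the map $(Y_j)_{j\in F}\mapsto\Pi_F\sum_{j\in F}A_j^{\otimes a}Y_j$ has smallest singular value at least $1/\Gamma$. Its adjoint therefore has a right inverse of norm at most $\Gamma$, with values in the range of $\Pi_F$. Applying it column by column gives $H=\Pi_FH$ with
$$(A_j^{\otimes a})^\top H=(A_j^{\otimes a})^\top(E_w\otimes y)\quad(j\in F),\qquad\|H\|_F\le\Gamma\Lambda^{O(s)}.$$
For this $H$ we have $X_j=0$ for all $j\in F$. So (5) gives $\|KW\|_F\le\Lambda^{O(s)}\nu(y)$. Substitute $H$ into (3) and use (6).

*Second inequality.* Let $H$ minimize (3). By (6), $\|KW\|_F\le2\sqrt{G_T(y)}+\epsilon$. Apply Theorem 3.2 for the whole family $[p]$, at order $b$, to each column of $KW$. This gives $\sum_l\|X_l\|_F^2\le\Gamma^2\|KW\|_F^2$. Now use the lower bound in (5). $\blacksquare$

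**Proof of Theorem 3.4.** We show by induction that each pass through steps 1–3 performs exactly one round of peeling and stores valid private sets. Assume this for the earlier passes, so that Lemma 3.3 applies. By the choice of $C$, we may assume that $\epsilon$ is smaller than any fixed power of $1/(\Theta\Lambda)$ needed below.

*Acceptance.* Let $\gamma_i^2$ and $\nu_i^2$ be the eigenvalues of the forms $G_T$ and $\nu^2$, in decreasing order. Lemma 3.3 and the Courant–Fischer theorem give
$$\nu_i/\Theta-\epsilon\le\gamma_i\le\Theta(\nu_i+\epsilon).$$
So $\nu_i=0$ implies $\gamma_i^2\le\epsilon$, and $\nu_i\ge\Lambda^{-3}$ implies $\gamma_i^2>\epsilon$. There are three cases.

- If $I_T$ is empty, all $\nu_i$ vanish.
- If $I_T=\{l\}$, then $d$ of the $\nu_i$ are at least $1$ and the rest vanish.
- Otherwise there are $l,l'\in I_T$ and a view $i\in Q_l\setminus Q_{l'}$. Let $z=A_lx+A_{l'}x'$. View $i$ gives $\|x\|\le\Lambda\|z\|$, and then $\|x'\|\le(1+\Lambda^2)\|z\|$. Since $1+\Lambda+\Lambda^2\le\Lambda^3$, we get $\nu_{2d}\ge\Lambda^{-3}$.

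Hence $T$ is accepted exactly when it is private to a remaining component.

*Sets and transformations.* Let $I_T=\{l\}$. Every unit vector $y$ orthogonal to the columns of $P$ has $\sqrt{G_T(y)}\le\Theta\epsilon$. By Lemma 3.3 it satisfies $\|A_l^\top y\|\le\xi$, where $\xi=2\Theta^2\epsilon$. With $Z=P^\top A_l$, this gives
$$\|PZ-A_l\|\le\xi,\qquad\|Z\|\le\Lambda,\qquad\sigma_d(Z)\ge1/2.$$
If $i\notin Q_l$, then $\|P_i\|\le2\xi\le\sqrt\epsilon$. If $i\in Q_l$, then $\|P_i\|\ge(\Lambda^{-1}-\xi)/\Lambda>\sqrt\epsilon$. So step 2 finds $Q_l$, which completes the induction.

Let $o=\min Q_l$. We have $P_iP_o^{-1}=(P_iZ)(P_oZ)^{-1}$ and $\|P_oZ-I\|\le\xi$. The estimate of $A^{(i,l)}$ therefore has error $O(\Lambda\xi)$, regardless of the round in which $l$ is found.

*Cumulants.* Let $\zeta=\max_j\|\hat A_j-A_j\|\le\Lambda^{O(1)}\xi$. Put $\Phi=[A_1^{\otimes t},\dots,A_p^{\otimes t}]$, and define $\hat\Phi$ in the same way. Theorem 3.2 gives $\sigma_{\min}(\Phi)\ge1/\Gamma$ with $\Gamma=\Lambda^{O(Lm)}$. Also $\|\hat\Phi-\Phi\|\le\Lambda^{O(t)}\zeta\le1/(2\Gamma)$. For $x=(\kappa_t(S_j))_j$,
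$$\|\hat\Phi^\dagger\hat\kappa_t-x\|\le2\Gamma\|\hat\kappa_t-\hat\Phi x\|\le2\Gamma\big(\epsilon+\Lambda^{O(t)}\zeta\big).\tag{7}$$
This is at most $\Xi\epsilon$.

*Cost.* The words $w_j$ are distinct, so $p\le k^L$. There are at most $p+1$ passes, each with at most $k^L$ candidates, and all matrices have size $(kd)^{O(s+t)}$. The sample bound follows from the Fact with $\epsilon=\eta/\Xi$. $\blacksquare$

### A.3 Cumulants of order $L+1$

**Proof of Theorem 3.5.** Give each absent component identity transformations on its set of views. For $i,i'\in Q_j$, the matrix $R^j_{i'i}=A^{(i',j)}(A^{(i,j)})^{-1}$ moves a tensor index from view $i$ to view $i'$. Its spectral norm is at most $\Lambda^2$, and its Frobenius norm is at most $\Lambda^3$. The *distance* between two words is the least number of letters that must be changed to make them equal up to reordering.

*Choice of words.* We use a family $J\subseteq[p]$ and words $w_j\in Q_j^L$ for $j\in J$. Write $j\to l$ if $l\ne j$ and all letters of $w_j$ lie in $Q_l$. Let $n_{jl}$ be the distance between $w_j$ and $w_l$.

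- For part 1, take $J=[p]$ and let $w_j$ list the private set of $j$, with repetitions. Put $\Delta=Lh$.
- For part 2, make one run for each view $i$. Take $J=\{j:i\in Q_j\}$, and let $w_j$ list $Q_j$, padded with copies of $i$. Then $j\to l$ means $Q_j\subsetneq Q_l$, and $n_{jl}=|Q_l|-|Q_j|$. Put $\Delta=L$.

In both cases, arrows from $J$ stay in $J$ and form no cycle. Each has $n_{jl}\ge1$, and the $n_{jl}$ sum to at most $\Delta$ along any path. Since $p\le\Lambda$, induction along the arrows shows that, for nonnegative numbers $e_j$,
$$e_j\le\epsilon+\sum_{j\to l}\Lambda^{O(n_{jl})}e_l\ \text{ for all }j\in J\quad\Longrightarrow\quad\max_je_j\le\Lambda^{O(\Delta)}\epsilon.\tag{8}$$

*Conditioning.* Let the $X_l$ be symmetric tensors of order $L$. Reordering indices and moving $n_{jl}$ of them gives
$$\|A_l^{w_j}X_l\|_F\le\Lambda^{2n_{jl}}\|A_l^{w_l}X_l\|_F\qquad(j\to l).$$
Consider block $w_j$ of $\sum_lA_l^{\otimes L}X_l$, and apply (8) with $e_j=\|A_j^{w_j}X_j\|_F$. Every $j$ occurs in some run, so
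$$\max_j\|X_j\|_F\le\Lambda^{O(L+\Delta)}\Big\|\sum_lA_l^{\otimes L}X_l\Big\|_F.\tag{9}$$
The order-raising step in Appendix A.1 takes symmetric tensors to symmetric slices. So (9) extends to symmetric tensors of every order $t\ge L$.

*Transformations.* For a word $v$ of length $L+1$, put $Y_j(v)=A_j^v\kappa_{L+1}(S_j)$. Suppose the inputs have error at most $\epsilon$. Process $j$ after all $l$ with $j\to l$, as follows. Write $o=\min Q_j$.

1. For $i\in Q_j$, let $\hat Y_j(w_ji)$ be block $w_ji$ of $\hat\kappa_{L+1}$ minus $\sum_{j\to l}\tilde Y_l(w_ji)$.
2. For $i,i'\in Q_j$, choose $\hat R_{i'i}$ to minimize $\|R\,\hat Y_j(w_ji)-\hat Y_j(w_ji')\|_F$ subject to $\|R\|_F\le\Lambda^3$. Here $R$ acts on the last index.
3. Suppose $v\in Q_j^{L+1}$ has distance $n$ from $w_jo$. Obtain $\tilde Y_j(v)$ by applying the corresponding matrices $\hat R$ to $n$ distinct indices of $\hat Y_j(w_jo)$ and reordering. For all other words put $\tilde Y_j(v)=0$.

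Let $e_j$ be the largest error in step 1, and drop the superscript from $R^j$. The true matrix is feasible in step 2, with residual at most $(\Lambda^3+1)e_j$. Hence
$$\|(\hat R_{i'i}-R_{i'i})Y_j(w_ji)\|_F\le2(\Lambda^3+1)e_j.\tag{10}$$

The same bound, multiplied by $\Lambda^2$, holds when $\hat R_{i'i}-R_{i'i}$ acts on any index of $Y_j(w_jo)$ that carries the letter $i$. Indeed, by symmetry we may swap that index with the last one. The resulting word differs from $w_ji$ in at most one of the first $L$ positions.

Now replace the $n$ matrices in step 3 by the true ones, one at a time. They act on distinct indices and so commute. This gives
$$\|\tilde Y_j(v)-Y_j(v)\|_F\le\Lambda^{3n}e_j+2n\Lambda^{3n-1}(\Lambda^3+1)e_j\le\Lambda^{O(n+1)}e_j.$$
The nonzero terms $\tilde Y_l(w_ji)$ used in step 1 have $n\le n_{jl}+1$. So (8) gives $e_j\le\Lambda^{O(\Delta)}\epsilon$.

If $S_j$ is absent, then $Y_j(w_jo)=0$. Otherwise the unfolding of $Y_j(w_jo)$ has smallest singular value at least $\Lambda^{-2L-1}$. Take $\epsilon\le\Lambda^{-C(t+\Delta)}$ with $C$ large. Comparing $\|\hat Y_j(w_jo)\|_F$ with $\Lambda^{-2L-1}/2$ then detects the absent components. For the others, (10) shows that $\hat R_{io}$ estimates $R_{io}=A^{(i,j)}$ with error $\Lambda^{O(L+\Delta)}\epsilon$.

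*Cumulants.* Discard the absent components, and run step 4 of Algorithm 1 over symmetric tensors. By (9) and the calculation in (7), the error is $\Lambda^{O(t+\Delta)}\epsilon$. The Fact gives both sample bounds. Since $p\le k^L$, the time is $(kd)^{O(t)}$. $\blacksquare$

## B Details for Section 4

In this appendix $\delta\to0$, and implied constants in estimates involving $\delta$ may depend on all other parameters. We use Le Cam's two-point method: distinguishing two laws at total variation distance $\tau$ with probability $2/3$ takes at least $1/(3\tau)$ samples. Matching moments under large noise is a standard way to build such pairs; see, for example, [13]. We record the two facts we need.

**Lemma B.1.** Fix $d$ and $M\ge2$. There is a finite set $\Omega\subset\mathbb R^d$ with the following property. Every sequence of symmetric tensors $(c_1,\dots,c_M)$ sufficiently close to $(0,I,0,\dots,0)$ is the sequence of the first $M$ cumulants of a law on $\Omega$.

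*Proof.* The product Gauss–Hermite rule with $M+1$ nodes per coordinate has positive weights and matches the Gaussian moments up to order $M$. The monomials of degree at most $M$ are linearly independent on this grid. So the linear map from weights to moments of orders $0,\dots,M$ is onto, and hence open. Moments are continuous functions of cumulants. $\blacksquare$

**Lemma B.2.** Let $Z,Z'$ be random vectors that are bounded uniformly in $\delta$. Suppose $\kappa_r(Z)-\kappa_r(Z')=O(\delta^{M-r})$ for $1\le r<M$. Let $N$ be independent of them, with a fixed smooth compactly supported density $\phi$. Then $Z+N/\delta$ and $Z'+N/\delta$ are at total variation distance $O(\delta^M)$.

*Proof.* The cumulants of $\delta Z$ and $\delta Z'$ of order less than $M$ differ by $O(\delta^M)$, and hence so do their moments. The density of $\delta Z+N$ is $\mathbb E\phi(x-\delta Z)$. Taylor expansion to order $M-1$ shows that it differs from the density of $\delta Z'+N$ by $O(\delta^M)$, uniformly in $x$. Both vanish outside a fixed compact set. $\blacksquare$

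In both proofs below, $N/\delta$ is supplied by one singleton component for each view. Its coordinates are independent and have nonzero $s$-th cumulant. To obtain such a coordinate, convolve a law from Lemma B.1 with a narrow smooth bump.

### B.1 Proof of Theorem 4.1

Identify symmetric tensors with homogeneous polynomials, and let $x_i\in\mathbb R^d$ be the variable of view $i$. Put $\mu=\lfloor L/2\rfloor+1$. We construct bounded matrices $A_j$, and forms $f_j$ of degree $t$ with bounded coefficients, such that $f_1(z)=z_1^t$ and
$$\sum_jf_j(A_j^\top x)=O(\delta^{\mu D})\tag{11}$$
coefficientwise. Component 1 has identity transformations on views $\{1,2\}$. We add the other components in $D$ levels, and call the sum so far the *residual*.

Let $n=L+1$ and $c_i=(-1)^{i-1}\binom ni$. Then $g(0)=\sum_{i=1}^nc_ig(i)$ for every polynomial $g$ of degree at most $L$. For a form $f$, the coefficient of $\delta^e$ in $f(u+\delta(z^2v-zv'))$ has degree at most $2e$ in $z$. Therefore
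$$f(u)-\sum_{i=1}^nc_if\big(u+\delta(i^2v-iv')\big)=\delta^\mu f^+(u,v,v'),\tag{12}$$
where $f^+$ is a form of the same degree. Its coefficients are bounded if those of $f$ are.

**System (a).** Let $d=1$. Suppose the residual after $\ell$ levels is $\delta^{\mu\ell}\sum_b\lambda_b(b^\top x)^t$. Here the sum is over $(t+1)^{2\ell}$ vectors $b$ that do not depend on $\delta$, and $\lambda_b=O(1)$.

For each $b$, create $n$ new views with variables $y_1,\dots,y_n$. Put
$$u=b^\top x,\qquad v=\sum_ey_e,\qquad v'=\sum_ee\,y_e.$$
For each $i\in[n]$, add a component with
$$A_j^\top x=u+\delta(i^2v-iv'),\qquad f_j(z)=-c_i\delta^{\mu\ell}\lambda_bz^t.$$
Its coefficient on new view $e$ is $\delta i(i-e)$. So its set consists of the support of $b$ and all these new views except the $i$-th.

By (12), the term for $b$ becomes $\delta^{\mu(\ell+1)}$ times a bounded form in $u,v,v'$. The powers $(u+\alpha v+\beta v')^t$ with $\alpha,\beta\in[t+1]$ span all such forms, because no nonzero polynomial of degree at most $t$ vanishes on $[t+1]^2$. Expanding in these powers continues the induction. The support of each new vector $b$ consists of the old support and all $n$ new views.

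**System (b).** Split $\mathbb R^d$ into the first coordinate and further blocks of sizes $1,3,\dots,3^{D-1}$. Let $E_0,\dots,E_{D-1}$ be the inclusions of these blocks. Then $d\le3^D$.

Suppose the residual after $\ell$ levels is $\delta^{\mu\ell}f(u)$, where $f$ is bounded and $u=\sum_wB_w^\top x_w\in\mathbb R^{3^\ell}$. The sum is over the existing views. The matrices $B_w$ do not depend on $\delta$, and their columns lie in the coordinates that precede block $E_\ell$.

Create $n$ new views with variables $y_e$, and put
$$v=E_\ell^\top\Big(\sum_wx_w+\sum_ey_e\Big),\qquad v'=E_\ell^\top\sum_ee\,y_e.$$
For each $i\in[n]$, add a component with transformation $B_wE_\ell^\top+\delta i^2I$ on each old view $w$, and $\delta i(i-e)I$ on new view $e$. Give it the form $f_j(z)=-c_i\delta^{\mu\ell}f(E_\ell^\top z)$.

Then $E_\ell^\top A_j^\top x=u+\delta(i^2v-iv')$. So (12) continues the induction with $(u,v,v')$ in place of $u$. Since $(B_wE_\ell^\top)^2=0$, every nonzero transformation has an inverse of norm $O(\delta^{-2})$.

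**The set systems.** Add all singletons to both systems. The singletons and $\{1,2\}$ are their own distinguishing sets. Any other component is distinguished by its $L$ new views, because each other set containing them belongs to a later level and contains the whole set of that component. Thus both systems are $L$-distinguishable, with $q=D+2$ and the stated sizes.

**The two models.** Put $M=t+\mu D$. Use Lemma B.1 to prescribe the cumulants of the non-singleton components up to order $\max\{M,s\}$. In the first model they are those of a standard Gaussian, except that $\kappa_s$ is a small fixed diagonal tensor with nonzero diagonal entries. In the second model, add $\rho f_j$ to $\kappa_t(S_j)$, where $\rho>0$ is a sufficiently small constant. Multiply all these components by a constant so that the two values of $\kappa_t(S_1)$ are at distance $3$.

By (11), the cumulants of the two signals $\sum_jA_jS_j$ differ by $O(\delta^{\mu D})$ at order $t$. They agree at all other orders below $M$. After adding the noise, Lemma B.2 bounds the total variation distance by $O(\delta^M)$.

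Finally, normalize by replacing $S_j$ with $A^{(\min Q_j,j)}S_j$. This does not change $S_1$. The transformations, their inverses and the component radii are then $O(\delta^{-2})$. The unfoldings at order $s$ have smallest singular value $\Omega(\delta^{2s})$. So both models are $\Lambda$-regular with $\Lambda=\delta^{-3}$, and they have the same transformations.

An estimator with error at most $1$ distinguishes the models, so it needs $\Omega(\Lambda^{M/3})$ samples. Since $M/3\ge(t+LD)/6$, the theorem follows. $\blacksquare$

### B.2 Proof of Theorem 4.2

**Two chains with nearly equal second moments.** Let $B$ be the upper triangular $D\times D$ matrix with $\delta$ on the diagonal and ones above it. Define $w\in\mathbb R^D$ by
$$\sum_{l\ge i}w_l=\Big(\frac{-\delta}{1-\delta}\Big)^{i-1},\qquad i\in[D].$$
The first $D-1$ entries of $Bw$ vanish, and the last is $O(\delta^D)$. Also $w_1=1+O(\delta)$, $w_2=-\delta+O(\delta^2)$, and $w_i=O(\delta^2)$ for $i\ge3$.

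Let $C$ be the upper triangular matrix with positive diagonal such that $CC^\top=I+\delta ww^\top$. Put $B'=BC$. Then
$$B'B'^\top-BB^\top=O(\delta^{2D}).$$
The triangular factor is a smooth function of the matrix near $I$, so $C=I+O(\delta)$. Its principal block on the indices $2,\dots,D$ is the factor of a matrix $I+O(\delta^3)$, and so equals $I+O(\delta^3)$. The $(1,2)$ entry of $CC^\top$ then gives $C_{12}=-\delta^2+O(\delta^3)$.

Let $a_j$ be column $j$ of $B$ divided by $B_{1j}$, and let $\lambda_j=B_{1j}^2$. Define $a_j'$ and $\lambda_j'$ from $B'$ in the same way. Both $a_j$ and $a_j'$ have support $[j]$, first entry $1$, and nonzero entries in $[\delta/2,2]$. The weights lie in $[\delta^2/2,2]$.

We have $\sum_j\lambda_ja_ja_j^\top=BB^\top$, and likewise for $B'$. Since the first entries equal $1$, every fixed polynomial $g$ of degree at most two satisfies
$$\sum_j\lambda_jg(a_j)-\sum_j\lambda_j'g(a_j')=O(\delta^{2D}).\tag{13}$$
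However, the second entry of $a_2$ is $\delta$, while that of $a_2'$ is
$$\frac{\delta C_{22}}{\delta C_{12}+C_{22}}=\delta+\delta^4+O(\delta^5).\tag{14}$$

**The two models.** Use the views $0,1,\dots,D$ and a set $E$ of $L-1$ further views. For $j\in[D]$ and $I\subseteq E$, include a component with transformation vector $(1,a_j,\mathbf 1_I)$. Add all singletons. A distinguishing set for $(j,I)$ is $\{j\}\cup I$ if $I\ne\emptyset$, and $\{0,j\}$ otherwise. So the system is $L$-distinguishable, with the stated $p$ and $q$.

Give component $(j,I)$ variance $\lambda_j$ and $s$-th cumulant $(-1)^{|I|}\delta^s\lambda_j$. Let its other cumulants vanish up to order $\max\{2D,s\}$. After scaling to unit variance the $s$-th cumulant is $O(\delta^2)$, so Lemma B.1 provides such laws with uniformly bounded support. The second model uses $a_j'$ and $\lambda_j'$.

The covariances of the two signals differ by $O(\delta^{2D})$, by (13). The $s$-th cumulant of the first signal is the form
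$$\delta^s\sum_j\lambda_j\sum_{I\subseteq E}(-1)^{|I|}\Big(x_0+a_j^\top x+\sum_{e\in I}y_e\Big)^{L+1}.$$
The inner sum is an $(L-1)$-fold finite difference, so it has degree at most two in $a_j$. Thus (13) applies at order $s$ as well. After adding the noise, Lemma B.2 bounds the total variation distance by $O(\delta^{2D})$.

Both models are $\Lambda$-regular with $\Lambda=\delta^{-2}$. In particular, $\delta^{s+2}/2\ge\Lambda^{-s}$ because $s\ge3$. By (14), their transformations differ by more than $2\Lambda^{-3}$. Any estimator with error at most $\Lambda^{-3}$ therefore needs $\Omega(\delta^{-2D})=\Omega(\Lambda^D)$ samples. $\blacksquare$
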